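# Layered Erasure One-Sided Interference Channels with I.I.D. Fading: Strong Converse, and Exact Second-Order Rates for Almost All Fading Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-user layered erasure one-sided interference channel is studied at blocklength $n$ and fixed average error probability $\varepsilon\in(0,1)$. The fading is i.i.d. in time and known only at the receivers. For every joint law of the three links, the optimal rate region is shown to lie within $O(n^{-1/2})$ of the capacity region, so the strong converse holds. For every *regular* law, the region is determined to within $o(n^{-1/2})$ by a single-letter Gaussian approximation. Regularity fails only within a finite union of hyperplanes. For regular laws this gives the exact $\sqrt n$ term of the maximum sum rate, including mixed channels that require rate splitting.

## I. Introduction

Few interference channels (IFCs) have a known capacity region. One such class is the deterministic class of El Gamal and Costa [4], for which Han–Kobayashi rate splitting [3] is optimal. Another arises from the layered erasure model of fading [5], [6], in which a link delivers a random number of the most significant input bits.

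Aggarwal, Sankar, Calderbank and Poor [1] introduced the layered erasure one-sided IFC without transmitter state information. They found its sum capacity for weak, strong, ergodic very strong and certain mixed fading laws. Zhu and Guo [2] then found the whole capacity region for mutually independent links with arbitrary i.i.d. fading. These results concern infinite blocklength and vanishing error.

For a single link, the next term in the optimal rate is of order $n^{-1/2}$ and is known exactly [7], [8]. For IFCs, Le, Tan and Motani [9] found this term for Gaussian channels with strictly very strong interference, and strong converses are known under strong interference [10], [11]. In those regimes the interference can be decoded completely. Partial decoding brings in an auxiliary variable. For problems with auxiliaries, reverse hypercontractivity gives converses of the right order [12]. Exact coefficients have recently been studied for the Gaussian broadcast channel [13] and the Wyner–Ziv problem [14].

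In this paper we sharpen the results of [1] and [2] to second order, for i.i.d. fading with possibly dependent links. We prove:

i) a strong converse with an $O(n^{-1/2})$ remainder for every law (Theorem 1);

ii) outer and inner bounds that agree to $o(n^{-1/2})$ along the whole boundary for every regular law (Theorems 2 and 3);

iii) the exact second-order sum rate for every regular law (Theorem 4).

The first-order region is that of [2] and is not claimed as new. The main new step is Lemma 5, which shows that the information density of a nearly optimal interfering code is approximately linear in the fading indicators, whatever the structure of the code.

Several tools are borrowed. We differentiate entropy as in the theory of EXIT functions [15], condition the input law as in change-of-measure converses [16], and use a bound of Verdú–Han type [17]. The form of the Gaussian region follows [18]. Constant-composition superposition is a standard device in second-order analysis; see, e.g., [19].

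Section II gives the model. Section III treats a single layered erasure link. Section IV develops the outer bounds, proves their tightness, and evaluates the sum rate. Section V concludes.

## II. Channel Model and Preliminaries

The inputs are $X_1,X_2\in\mathbb F_2^q$, most significant bit first. With $\mathsf S$ the down-shift matrix, the outputs are
$$Y_1=\mathsf S^{q-A}X_1,\qquad Y_2=\mathsf S^{q-B}X_1\oplus \mathsf S^{q-D}X_2 .$$
The state $(A,B,D)$, written $(N_{11},N_{21},N_{22})$ in [1], is i.i.d. in time with an arbitrary law on $\{0,\dots,q\}^3$. Each receiver knows the states of its incoming links. The transmitters know only the law. Put $C=(B-D)^+$. Receiver 2 sees the top $C$ bits of $X_1$ alone, followed by $D$ further bits.

Messages are independent and uniform, and an error occurs if either is decoded wrongly. Fix $\varepsilon\in(0,1)$. Let $\mathcal R_n(\varepsilon)$ be the set of $R\in\mathbb R^2$ for which some length-$n$ code has message sizes $M_k\ge2^{nR_k}$ and average error probability at most $\varepsilon$.

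Logarithms are binary. Vector inequalities, $\vee$, $\wedge$ and $(\cdot)^+$ act coordinatewise, and a scalar added to a vector is added to each coordinate. We write $\mathcal A_n\subseteq\mathcal B_n+o(n^{-1/2})$ if there are $\delta_n\to0$ with $R-\delta_n/\sqrt n\in\mathcal B_n$ for all $R\in\mathcal A_n$. The notation with $O(n^{-1/2})$ is analogous.

Let $e(s)=(1\{s\ge l\})_{l=1}^q$. The *profile* of a random $S\in\{0,\dots,q\}$ is $\mathbb E e(S)$. Let $\alpha,\beta,\gamma$ be the profiles of $A,B,C$. Note that $\gamma\le\beta$.

**Definition 1.** The fading law is *regular* if $\max(\alpha_l,\gamma_l)\ne\beta_l$ whenever $0<\beta_l<1$.

**Definition 2.** Draw a distribution $\pi$ on $\mathbb F_2^q$ at random from a finite list, draw $\xi\sim\pi$, and put
$$\iota_l=-\log\pi(\xi_l\mid \xi_1,\dots,\xi_{l-1}).$$
Let $\mathcal V$ be the set of all pairs $(g,\Sigma)=(\mathbb E\iota,\operatorname{Cov}\iota)$ obtained in this way.

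The first two moments of $\iota$ are continuous in $\pi$. By Carathéodory's theorem, lists of length $q(q+3)/2+1$ suffice and $\mathcal V$ is compact. Always $g\in[0,1]^q$. Taking $\pi$ uniform on a random subset of levels and zero elsewhere shows that $(g,\operatorname{diag}(g_l(1-g_l)))\in\mathcal V$ for every $g$ in the cube.

For $a\in\mathbb R$ and $g\in\mathbb R^q$, define
$$T(a,g)=\begin{pmatrix}A\\ a+g\cdot e(A)\\ C+D-a-g\cdot e(B)\\ D-g\cdot(e(B)-e(C))\end{pmatrix},\qquad \mu(a,g)=\mathbb ET(a,g).$$
Here $a$ will be the common rate of user 1 and $g_l$ its private entropy on level $l$. Let $\Xi$ be the $4\times q$ matrix of coefficients of $g$ in $T-\mu$, and set
$$V(g,\Sigma)=\operatorname{Cov}T(0,g)+\mathbb E[\Xi\Sigma\Xi^{\mathsf T}].\tag{1}$$
With $\rho(R)=(R_1,R_1,R_2,R_2)$, define
$$\mathcal C=\{R:\rho(R)\le\mu(a,g)\text{ for some }a\in\mathbb R,\ g\in[0,1]^q\},$$
$$\mathcal G_n(\varepsilon)=\bigcup_{a\in\mathbb R,\ (g,\Sigma)\in\mathcal V}\Big\{R:\Pr\big[\rho(R)\le\mu(a,g)+W/\sqrt n\big]\ge1-\varepsilon\Big\},\tag{2}$$
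where $W\sim\mathcal N(0,V(g,\Sigma))$.

Eliminating $a$ from $\mathcal C$ leaves $R_1\le\mathbb EA$, $R_2\le u(g)$ and $R_1+R_2\le v(g)$, where
$$u(g)=\mathbb ED-g\cdot(\beta-\gamma),\qquad v(g)=\mathbb EC+\mathbb ED+g\cdot(\alpha-\beta).$$
By the minimax theorem, $R\in\mathcal C$ if and only if $R_1\le\mathbb EA$ and $\omega R_1+R_2\le\psi(\omega)$ for all $\omega\in[0,1]$. Here
$$\psi(\omega)=\max_{g\in[0,1]^q}[\omega v(g)+(1-\omega)u(g)]=\mathbb ED+\omega\mathbb EC+\sum_l\big(\omega\alpha_l+(1-\omega)\gamma_l-\beta_l\big)^+ .$$
For independent links, the nonnegative part of $\mathcal C$ is the region of [2, Theorem 2].

Let $T_i$ denote $T$ at the $i$th state. Suppose deterministic vectors $h_1,\dots,h_n$ have empirical mean and covariance tending to $(g,\Sigma)$, and $\sum_i|h_i|^4=o(n^2)$. Lyapunov's central limit theorem gives
$$n^{-1/2}\sum_i[T_i(0,h_i)-\mu(0,h_i)]\ \Rightarrow\ \mathcal N(0,V(g,\Sigma)).\tag{3}$$

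**Lemma 1.**

(a) If $(g,\Sigma)\in\mathcal V$ and $g_n\to g$ within $[0,1]^q$, then $(g_n,\Sigma_n)\in\mathcal V$ for some $\Sigma_n\to\Sigma$. One finite list of distributions realizes all these pairs.

(b) Let $W_n$ and $W_n'$ converge in distribution to the same Gaussian vector $W$, possibly degenerate. If $\liminf\Pr[W_n\ge t_n]\ge1-\varepsilon$, then $\liminf\Pr[W'_n\ge t_n-\delta]>1-\varepsilon$ for every $\delta>0$.

*Proof.* (a) Let $c$ be the least positive number among the $g_l$ and $1-g_l$, and let $\eta_n=|g_n-g|_\infty/c$. Then $g_n=(1-\eta_n)g+\eta_ny_n$ for some $y_n$ in the cube. Mix a realization of $(g,\Sigma)$ with weight $\eta_n$ of the random-subset realization of $y_n$.

(b) Take a subsequence attaining the second lower limit on which $t_n\to t$, allowing coordinates $-\infty$. By the portmanteau theorem, $\Pr[W\ge t]\ge1-\varepsilon$, and the second lower limit is at least $\Pr[W>t-\delta/2]$. We are done if $\Pr[W\ge t]=1$. Otherwise $\min_j(w_j-t_j)$ takes both negative and nonnegative values on the connected support of $W$. It therefore lies in $(-\delta/2,0)$ with positive probability. ∎

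## III. Layered Erasure Link: Information Density

Let $X=(X_{il})$ be any random element of $(\mathbb F_2^q)^n$. For $\mathbf s\in\{0,\dots,q\}^n$, write $|\mathbf s|=\sum_is_i$. Let $X_{\mathbf s}$ consist of the bits $X_{il}$ with $l\le s_i$, and let $X_{\mathbf s\setminus i}$ omit those at time $i$. Define
$$j_{\mathbf s}(x)=-\log P(x_{\mathbf s}),\qquad \iota_{il}(x,\mathbf s)=-\log P(x_{il}\mid x_{i1},\dots,x_{i,l-1},x_{\mathbf s\setminus i}).$$
The vector $\iota_i$ does not depend on $s_i$, and the chain rule reads
$$j_{\mathbf s}=j_{\mathbf s\setminus i}+\iota_i\cdot e(s_i).\tag{4}$$

We write $\mathbf S\sim p$ for an i.i.d. sequence of profile $p$, independent of $X$. Sequences with profiles $p\le p'$ can be coupled so that $\mathbf S\le\mathbf S'$. For $\mathbf S\sim p$, put
$$f_p(x)=\mathbb Ej_{\mathbf S}(x),\qquad F(p)=\mathbb Ef_p(X),\qquad G(p)=\frac1n\sum_i\mathbb E\iota_i(X,\mathbf S)\in[0,1]^q .$$
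The argument $X$ is often omitted.

**Lemma 2.** $G$ is coordinatewise nonincreasing. If $p\le p'$ or $p\ge p'$, then
$$\Delta(p,p'):=F(p)+nG(p)\cdot(p'-p)-F(p')\ \ge\ \frac n2\sum_l\Big|G_l(p)-G_l\big(\tfrac{p+p'}2\big)\Big|\,|p_l'-p_l| .$$

*Proof.* Monotonicity holds because conditioning reduces entropy. If the profiles at different times vary separately, (4) shows that $\mathbb Ej_{\mathbf S}$ is affine in the $i$th profile, with gradient $\mathbb E\iota_i$. Hence
$$F(p')-F(p)=n\int_0^1G(p+t(p'-p))\cdot(p'-p)\,dt.\tag{5}$$
Each function $[G_l(p)-G_l(p+t(p'-p))](p_l'-p_l)$ is nonnegative and nondecreasing in $t$. Integrating over $[1/2,1]$ gives the bound. ∎

**Lemma 3.** For any event $E$ of positive probability determined by $X$,
$$0\le\mathbb E[j_{\mathbf s}\mid E]-H(X_{\mathbf s}\mid E)\le-\log\Pr[E].$$

*Proof.* The difference is the relative entropy of the conditional law of $X_{\mathbf s}$ with respect to its original law. Their ratio is at most $1/\Pr[E]$. ∎

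From now on the law of $X$ may vary with $n$. For a set $J$ of levels, write $\|y\|^2=n^{-1}\sum_i\sum_{l\in J}\mathbb Ey_{il}^2$. Given vectors $h_i(x)\in\mathbb R^q$ and $\mathbf S\sim p$, write
$$\Lambda(\mathbf S)=\sum_ih_i(X)\cdot(e(S_i)-p).$$

**Lemma 4.**

(a) The $\iota_{il}$ have uniformly bounded fourth moments. Let $\iota'_{il}$ be defined like $\iota_{il}$, with additional conditioning. If $n^{-1}\sum_i\mathbb E(\iota_{il}-\iota'_{il})\to0$, then $n^{-1}\sum_i\mathbb E(\iota_{il}-\iota'_{il})^2\to0$.

(b) If $\mathbf S\sim p$ and $p_l\in\{0,1\}$ outside $J$, then
$$\mathbb E\big(j_{\mathbf S}-f_p-\Lambda(\mathbf S)\big)^2\le qn\|\iota(\mathbf S)-h\|^2 .$$
In particular, $\mathbb E(j_{\mathbf S}-f_p)^2=O(n)$, uniformly over input laws.

*Proof.* (a) For a binary variable, $\Pr[\iota_{il}>t]\le2^{1-t}$, and the same holds for $\iota'_{il}$. Take $i$ uniform and put $r=2^{\iota'_{il}-\iota_{il}}$. This is a likelihood ratio, so $\mathbb Er\le1$. The hypothesis gives $\mathbb E(r-1-\ln r)\to0$, and hence $r\to1$ in probability. Bounded fourth moments then give mean-square convergence of $\log r$.

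(b) The Efron–Stein inequality [20] bounds the variance of a function of independent variables by half the sum of its mean-square changes under resampling one variable. Apply it conditionally on $X$. By (4), resampling $S_i$ changes $j_{\mathbf S}-\Lambda(\mathbf S)$ by $(\iota_i-h_i)\cdot(e(S_i')-e(S_i))$. Now use Cauchy–Schwarz. For the last claim, take $h=0$ and $J=\{1,\dots,q\}$. ∎

Below, $o_P(b_n)$ denotes a quantity whose ratio to $b_n$ tends to zero in probability.

**Lemma 5.** Let $X$ be the codeword of a uniform message from a set of size $2^{O(n)}$. Let $J$ be an interval of levels outside which $\beta_l\in\{0,1\}$. Suppose a fixed profile $p^+$ exceeds $\beta$ strictly on $J$, equals $\beta$ elsewhere, and satisfies $\Delta(\beta,p^+)=o(n)$.

With $\mathbf S\sim\beta$, define $h_{il}(x)=\mathbb E\iota_{il}(x,\mathbf S)$ for $l\in J$, and $h_{il}=0$ otherwise. Then the following hold.

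(a) $j_{\mathbf S}=f_\beta+\Lambda(\mathbf S)+o_P(\sqrt n)$.

(b) Let $p$ be a profile with $p\ge\beta$ or $p\le\beta$, and $p=\beta$ outside $J$. Put $\bar p=(\beta+p)/2$, and suppose $G_l(\bar p)-G_l(\beta)\to0$ on $J$. Then, for $\mathbf S'\sim p$,
$$j_{\mathbf S'}\le2f_{\bar p}-f_\beta+\Lambda(\mathbf S')+o_P(\sqrt n).$$

(c) Given finitely many profiles, there is a function $Z$ of $X$ with the following properties. Here $F_z,G_z$ refer to the law of $X$ given $Z=z$.

- $f_p(X)=F_Z(p)+o_P(\sqrt n)$ for each given profile $p$.
- $\mathbb EG_{Z,l}(\beta)=G_l(\beta)+o(1)$ for $l\in J$.
- There are $(g_z,\Sigma_z)\in\mathcal V$, with $g_z=G_z(\beta)$ on $J$ and $g_z=0$ elsewhere, such that $h_1(X),\dots,h_n(X)$ have empirical mean and covariance $(g_Z,\Sigma_Z)+o_P(1)$.

*Proof.* (a) Lemma 2 gives
$$G_l(p)-G_l(\beta)\to0\quad\text{for }l\in J\text{ and }\beta\le p\le(\beta+p^+)/2.\tag{6}$$
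Fix an integer $\kappa$ so large that the profile $p^*_l=\beta_l+\beta_l(1-\beta_l)/\kappa$ lies in this range.

Let $\tilde{\mathbf S}$ be an independent copy of $\mathbf S$. Give the times independent uniform labels in $\{1,\dots,\kappa\}$. Let $\mathbf S^r$ agree with $\tilde{\mathbf S}$ where the label is at most $r$, and with $\mathbf S$ elsewhere. Then $\mathbf S^r\sim\beta$ and $\mathbf S^{r-1}\vee\mathbf S^r\sim p^*$.

By (6) and Lemma 4(a), both $\iota(\mathbf S^{r-1})$ and $\iota(\mathbf S^r)$ are within $o(1)$ of $\iota(\mathbf S^{r-1}\vee\mathbf S^r)$ in norm. Summing over the $\kappa$ steps gives $\|\iota(\mathbf S)-\iota(\tilde{\mathbf S})\|\to0$. Averaging over $\tilde{\mathbf S}$ and using Jensen's inequality gives
$$\|\iota(\mathbf S)-h\|\to0.\tag{7}$$
Lemma 4(b) now proves (a), with an error of mean square $o(n)$.

(b) Couple $\mathbf S$ and $\mathbf S'$ monotonically. Form $\bar{\mathbf S}\sim\bar p$ by choosing $S_i$ or $S_i'$ with independent fair coins. The hypothesis, (7) and Lemma 4 show that $j_{\bar{\mathbf S}}-f_{\bar p}-\Lambda(\bar{\mathbf S})$ has mean square $o(n)$. Let $\mathbb E_c$ denote the average over the coins. Then
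$$2\mathbb E_cj_{\bar{\mathbf S}}=2f_{\bar p}+\Lambda(\mathbf S)+\Lambda(\mathbf S')+o_P(\sqrt n).\tag{8}$$

Fix the values $\mathbf s,\mathbf s'$. Complementary coin sequences reveal two sets of bits whose intersection and union are the sets revealed by $\mathbf s\wedge\mathbf s'$ and $\mathbf s\vee\mathbf s'$. Since $\mathbf s,\mathbf s'$ are comparable, submodularity of entropy gives
$$H(X_{\mathbf s})+H(X_{\mathbf s'})\le2\mathbb E_cH(X_{\bar{\mathbf s}})$$
for every input law. Apply this to the law conditioned on
$$E=\{j_{\mathbf s}+j_{\mathbf s'}-2\mathbb E_cj_{\bar{\mathbf s}}>2\log n\},$$
if this event has positive probability. Lemma 3 yields $2\log n\le-2\log\Pr[E]$, so $\Pr[E]\le1/n$. Combining this with (8) and (a) proves (b).

(c) Let $Z$ record the given $f_p(X)$ to precision $1$, and the entries of $n^{-1}\sum_ih_i$ and $n^{-1}\sum_ih_ih_i^{\mathsf T}$ to precision $1/n$. Every codeword has probability at least $2^{-O(n)}$, so these quantities are $O(n^2)$. Thus $H(Z)=O(\log n)$. Lemma 3 gives $\mathbb E|f_p-F_Z(p)|\le1+H(Z)$, which is the first property.

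Put $d=p^+-\beta$. Lemma 2, applied to each conditional law, gives
$$n\,\mathbb EG_Z(\beta)\cdot d\ge\mathbb E[F_Z(p^+)-F_Z(\beta)]\ge F(p^+)-F(\beta)-H(Z)=nG(\beta)\cdot d-o(n).$$
Also $\mathbb EG_Z(\beta)\le G(\beta)$, and $d>0$ on $J$. The second property follows.

Let $\iota^z$ be computed from the conditional law. Lemma 4(a) and (7) now give $\|\iota^Z(\mathbf S)-h\|\to0$. Take a uniform time $I$. Let $(g_z,\Sigma_z)$ be the mean and covariance of $\iota_I^z$ given $Z=z$, with coordinates outside $J$ set to zero.

This pair belongs to $\mathcal V$. To see this, condition on $I$, $\mathbf S$, $X_{\mathbf S\setminus I}$ and the levels of $X_I$ preceding $J$. Take $\pi$ to be the resulting law of the levels of $X_I$ in $J$, padded with zeros.

Finally, the first two empirical moments of $h$ are entrywise within $1/n$ of their conditional expectations given $Z$. By Cauchy–Schwarz, those expectations differ in $L^1$ by $o(1)$ from the corresponding moments of $\iota_I^Z$ on $J$. This is the third property. ∎

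## IV. Layered Erasure One-Sided IFC at Fixed Error Probability

### A. Outer Bounds

Let $X$ be the codeword of user 1, and put $m=(\log M_1,\log M_2)$. Define
$$\mathcal P=\{l:\alpha_l>\beta_l\},\qquad \mathcal Q=\{l\notin\mathcal P:0<\beta_l<1\}.$$

**Lemma 6.** Outside an event of probability $4/n$, correct decoding of both messages implies
$$\rho(m)\le\big(|\mathbf A|,\ j_{\mathbf A},\ |\mathbf C|+|\mathbf D|-j_{\mathbf B},\ |\mathbf D|+j_{\mathbf C}-j_{\mathbf B}\big)+2\log n.\tag{9}$$

*Proof.* Fix the states. At most $M_1/n$ outputs of receiver 1 have $j_{\mathbf A}<m_1-\log n$. Each contributes at most $1/M_1$ to the probability of correct decoding.

At receiver 2, an output $y$ and its decoded message determine at most one value $x_{\mathbf B}$. The part $x_{\mathbf C}$ is displayed in $y$. The probability of receiving $y$ and decoding correctly is at most $P(x_{\mathbf B})/M_2$. If $m_2>|\mathbf D|+j_{\mathbf C}-j_{\mathbf B}+\log n$, this is at most $P(x_{\mathbf C})2^{-|\mathbf D|}/n$. These bounds sum over $y$ to at most $1/n$.

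Finally, $\Pr[j_{\mathbf s}>|\mathbf s|+\log n]\le1/n$ by counting. Use this for $\mathbf A$ and $\mathbf C$. ∎

**Theorem 1.** For every i.i.d. fading law and every $\varepsilon\in(0,1)$,
$$\mathcal R_n(\varepsilon)\subseteq\mathcal C+O(n^{-1/2}).$$

*Proof.* For $K\ge3$, let $E_K$ be the set of codewords satisfying
$$f_\alpha(x)\ge m_1-4K\sqrt n,\qquad f_\beta(x)-f_\gamma(x)\le n\mathbb ED-m_2+4K\sqrt n .$$
Lemmas 4(b) and 6, with Chebyshev's inequality, give
$$\Pr[\text{correct},\,X\notin E_K]\le c/K^2+4/n,$$
where $c$ depends only on $q$.

Keep only the messages of user 1 whose codewords lie in $E_K$. For large $K$ and $n$, at least a fraction $(1-\varepsilon)/2$ remain. The new success probability is at least $1-\varepsilon-c/K^2-4/n$. By Lemma 3, the function $F$ of this subcode satisfies
$$F(\alpha)\ge m_1-O(K\sqrt n),\qquad F(\beta)-F(\gamma)\le n\mathbb ED-m_2+O(K\sqrt n).\tag{10}$$

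Let $g=G(\beta)$ on $\mathcal P$ and $g=0$ elsewhere. Define $a$ by $F(\beta)=n(a+g\cdot\beta)$. Lemma 2 gives
$$F(\alpha)\le F(\alpha\vee\beta)\le n(a+g\cdot\alpha),\qquad F(\gamma)\le n(a+g\cdot\gamma).$$
Also $F(\alpha)\le n\mathbb EA$ and $F(\gamma)\le n\mathbb EC$. Substituting in (10), with $K$ fixed, gives $\rho(m)\le n\mu(a,g)+O(\sqrt n)$. ∎

**Theorem 2.** For every regular i.i.d. fading law and every $\varepsilon\in(0,1)$,
$$\mathcal R_n(\varepsilon)\subseteq\mathcal G_n(\varepsilon)+o(n^{-1/2}).$$

*Proof.* Suppose not. Then there are $\delta>0$ and codes, along a subsequence of lengths, whose rates $R^{(n)}=m/n$ satisfy
$$R^{(n)}-\delta/\sqrt n\notin\mathcal G_n(\varepsilon).\tag{11}$$
By Theorem 1 we may assume $R^{(n)}\to R\in\mathcal C$. Pass to the subcodes above with $K=n^{1/6}$. This changes $m_1$ by $O(1)$ and leaves success probability at least $1-\varepsilon-o(1)$. The errors in (10) are now $o(n)$.

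Call $\omega\in(0,1]$ *tight* if $\omega R_1+R_2=\psi(\omega)$.

*Step 1: no weight is tight.* If $R_2<\mathbb ED$, the minimax theorem gives $g$ with $v(g)>R_1+R_2$ and $u(g)>R_2$.

If $R_2=\mathbb ED$, piecewise linearity gives $\psi(\omega)-\omega R_1-R_2\ge\eta\omega$ for some $\eta>0$. We then obtain $g$ with $v(g)>R_1+R_2$ and $u(g)=\mathbb ED$. This $g$ vanishes wherever $\beta_l>\gamma_l$.

In both cases, choose $a$ with $\mu_2(a,g)>R_1$ and $\mu_3(a,g)>R_2$, and take $\Sigma=\operatorname{diag}(g_l(1-g_l))$. Every constraint in (2) then holds with probability tending to one, except possibly the first and, when $R_2=\mathbb ED$, the fourth. Those coordinates of $W$ are the Gaussian limits of $|\mathbf A|$ and $|\mathbf D|$.

Since $j_{\mathbf C}\le j_{\mathbf B}$, (9) gives $m\le(|\mathbf A|,|\mathbf D|)+2\log n$ with probability at least $1-\varepsilon-o(1)$. Lemma 1(b) contradicts (11).

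*Step 2: a tight weight makes $F$ nearly affine.* Choose a tight $\omega$, with $\omega<1$ if possible. Write $G=G(\beta)$ and
$$c_l=\omega(\alpha_l-\beta_l)^+-(1-\omega)(\beta_l-\gamma_l).$$
Then $\psi(\omega)=\mathbb ED+\omega\mathbb EC+\sum_lc_l^+$. By (10) and $F(\gamma)\le n\mathbb EC$,
$$\begin{aligned}n\psi(\omega)-o(n)&\le n\mathbb ED+\omega n\mathbb EC+\omega F(\alpha\vee\beta)+(1-\omega)F(\gamma)-F(\beta)\\&=n(\mathbb ED+\omega\mathbb EC+G\cdot c)-\omega\Delta(\beta,\alpha\vee\beta)-(1-\omega)\Delta(\beta,\gamma).\end{aligned}$$
Consequently
$$\Delta(\beta,\alpha\vee\beta)=o(n),\qquad(1-\omega)\Delta(\beta,\gamma)=o(n),\qquad c_l^+-G_lc_l\to0.\tag{12}$$

Regularity says that $\alpha_l<\beta_l$ and $\gamma_l<\beta_l$ on $\mathcal Q$. We claim that $G_l\to0$ there. For $\omega<1$, this follows from (12) because $c_l<0$. For $\omega=1$, pass through $\alpha\wedge\beta$ in (5) to obtain
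$$F(\alpha)\le F(\beta)-nG\cdot(\beta-\alpha)^++n\sum_l(\alpha_l-\beta_l)^+ .$$
With (10), this gives $\psi(1)-o(1)\le\psi(1)-G\cdot(\beta-\alpha)^+$, which proves the claim.

The set
$$J=\mathcal P\cup\mathcal Q=\{l:\beta_l<1,\ \max(\alpha_l,\beta_l)>0\}$$
is an interval. Put $p_l^+=\max\{\alpha_l,\ \beta_l+\eta\beta_l(1-\beta_l)\}$, with $\eta\in(0,1)$ so small that $p^+=\alpha$ on $\mathcal P$. Then $p^+$ is a profile, and
$$\Delta(\beta,p^+)\le\Delta(\beta,\alpha\vee\beta)+n\sum_{l\in\mathcal Q}G_l=o(n).$$
Thus Lemma 5 applies.

*Step 3: linear bounds on the densities.* Let $k$ be the number of levels with $\beta_l=1$, and let $\gamma'$ be the profile of $\max(C,k)$. Take $Z$ from Lemma 5(c) for the profiles
$$\beta,\qquad p_A=(\beta+(\alpha\vee\beta))/2,\qquad p_C=(\beta+\gamma')/2 .$$
Let $\hat g_z=g_z$ on $\mathcal P$ and $\hat g_z=0$ elsewhere. Since $G_l\to0$ on $\mathcal Q$, we have $\hat g_Z-g_Z=o_P(1)$. Define $a_z$ by $F_z(\beta)=n(a_z+\hat g_z\cdot\beta)$. Lemma 5(a) gives
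$$j_{\mathbf B}=n(a_Z+\hat g_Z\cdot\beta)+\Lambda(\mathbf B)+o_P(\sqrt n).\tag{13}$$

Couple $\mathbf A\le\mathbf A'$ with $\mathbf A'\sim\alpha\vee\beta$. Their indicators agree on $\mathcal P$. On $\mathcal Q$, the $h_{il}$ are nonnegative, with average mean tending to zero and bounded fourth moments. Their average second moment therefore tends to zero, so $\Lambda(\mathbf A')=\Lambda(\mathbf A)+o_P(\sqrt n)$.

By (6), Lemma 5(b) applies to $\alpha\vee\beta$. Lemma 2 gives $2F_z(p_A)-F_z(\beta)\le n(a_z+\hat g_z\cdot\alpha)$. Hence
$$j_{\mathbf A}\le j_{\mathbf A'}\le n(a_Z+\hat g_Z\cdot\alpha)+\Lambda(\mathbf A)+o_P(\sqrt n).\tag{14}$$

Suppose $\omega<1$. By (5) and (12), $\Delta(\beta,\gamma')\le\Delta(\beta,\gamma)=o(n)$. Lemma 2 then gives $G_l(p_C)-G_l\to0$ for each $l\in J$ with $\gamma_l<\beta_l$. Any other $l\in J$ lies in $\mathcal P$ and has $c_l>0$. For such a level, $G_l\to1$ and $G_l\le G_l(p_C)\le1$.

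Thus Lemma 5(b) applies to $\gamma'$. Replacing $C$ by $\max(C,k)$ does not decrease $j$ and does not change $\Lambda$. Lemma 2 gives $2F_z(p_C)-F_z(\beta)\le n(a_z+\hat g_z\cdot\gamma)$. Hence
$$j_{\mathbf C}\le n(a_Z+\hat g_Z\cdot\gamma)+\Lambda(\mathbf C)+o_P(\sqrt n).\tag{15}$$

Suppose instead that only $\omega=1$ is tight. Then (12) and Lemma 5(c) show that $\hat g_Z$ tends in probability to the indicator vector $1_{\mathcal P}$. For $\omega'<1$ close to $1$,
$$\psi(\omega')=\omega'v(1_{\mathcal P})+(1-\omega')u(1_{\mathcal P}).$$
Since $R_1+R_2=v(1_{\mathcal P})$ and $\omega'$ is not tight,
$$R_2<u(1_{\mathcal P}).\tag{16}$$

*Step 4: the Gaussian limit.* Put
$$W_n(x)=n^{-1/2}\sum_i[T_i(0,h_i(x))-\mu(0,h_i(x))].$$
Substitute (13)–(15) in (9). For some $\delta_n\to0$,
$$\Pr\Big[W_n(X)\ge\sqrt n\big(\rho(R^{(n)})-\mu(a_Z,\hat g_Z)\big)-\delta_n\Big]\ge1-\varepsilon-o(1).\tag{17}$$
When only $\omega=1$ is tight, (15) is not needed. The fourth inequality then holds with probability tending to one by (16), because $W_n(X)$ has bounded second moments.

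Enlarging $\delta_n$ if necessary, the following hold with probability tending to one:

- the empirical mean and covariance of $h(X)$ are within $\delta_n$ of $(g_Z,\Sigma_Z)$;
- $|\hat g_Z-g_Z|\le\delta_n$;
- $\sum_i|h_i(X)|^4\le n^{3/2}$.

The states are independent of $X$. Some codeword $x_n$ therefore has these three properties and satisfies (17) with $X=x_n$. Let $z_n=Z(x_n)$, and pass to a subsequence on which $(g_{z_n},\Sigma_{z_n})\to(g,\Sigma)\in\mathcal V$.

By (3), $W_n(x_n)\Rightarrow\mathcal N(0,V(g,\Sigma))$. Lemma 1(a) provides pairs $(\hat g_{z_n},\Sigma_n)\in\mathcal V$ tending to $(g,\Sigma)$. Apply Lemma 1(b) with $W_n'\sim\mathcal N(0,V(\hat g_{z_n},\Sigma_n))$. It gives $R^{(n)}-\delta/\sqrt n\in\mathcal G_n(\varepsilon)$ for large $n$, contradicting (11). ∎

### B. Tightness of the Outer Bounds

**Theorem 3.** For every i.i.d. fading law and every $\varepsilon\in(0,1)$,
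$$\mathcal G_n(\varepsilon)\subseteq\mathcal R_n(\varepsilon)+o(n^{-1/2}).$$
Hence $\mathcal R_n(\varepsilon)$ is within Hausdorff distance $O(n^{-1/2})$ of $\mathcal C$. If the law is regular, it is within $o(n^{-1/2})$ of $\mathcal G_n(\varepsilon)$.

*Proof.* Fix $\delta>0$ and points $R^{(n)}\in\mathcal G_n(\varepsilon)$ with parameters $(a_n,g_n,\Sigma_n)$. By compactness, it suffices to achieve $R^{(n)}-\delta/\sqrt n$ for large $n$ along any subsequence on which $(g_n,\Sigma_n)\to(g,\Sigma)$. In this proof, put $m_k=nR^{(n)}_k-\delta\sqrt n$ and $M_k=\lceil2^{m_k}\rceil$.

*Private words.* Lemma 1(a) gives weights $\lambda_{n,r}$ on a fixed finite list $(\pi_r)$, with mean $g_n$ and covariance tending to $\Sigma$. Round the numbers $n\lambda_{n,r}\pi_r(y)$ to integers with sum $n$, with errors $O(1)$ and keeping zeros. Fix a sequence $r_1,\dots,r_n$ with the resulting marginal counts. Let $\mathcal T$ be the set of words $\xi\in(\mathbb F_2^q)^n$ having the resulting joint counts with that sequence.

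Put $\Pi=\prod_i\pi_{r_i}$. The standard lower bound on the probability of a type class gives $\Pi(\mathcal T)\ge n^{-K}$ for a constant $K$. So the uniform law on $\mathcal T$ is at most $n^K\Pi$. Write
$$\tilde j_{\mathbf s}(\xi)=-\log\Pi(\xi_{\mathbf s})=\sum_ih_i\cdot e(s_i),$$
where $h_i$ is the vector of Definition 2 for $\pi_{r_i}$ and $\xi_i$. For $\xi\in\mathcal T$, the $h_i$ are bounded and their multiset does not depend on $\xi$. Their mean is $g_n+O(1/n)$ and their covariance tends to $\Sigma$.

*Encoding.* Draw $N=\lceil2^{na_n}\rceil$ uniform common words $\zeta_1,\dots,\zeta_N$. Assign each message of user 1 a uniform index $b$ and a uniform $\xi\in\mathcal T$. Its codeword is $\zeta_b\oplus\xi$. User 2 has uniform codewords. All choices are independent.

*Receiver 1* looks for the unique matching codeword. Condition on the states and the transmitted private word $\xi$. A competing message with a different index matches with probability $2^{-|\mathbf A|}$. A competitor has the same index with probability $1/N$, and then matches with probability at most $n^K2^{-\tilde j_{\mathbf A}(\xi)}$. The conditional error probability is therefore at most
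$$2^{m_1}\big(2^{-|\mathbf A|}+n^K2^{-na_n-\tilde j_{\mathbf A}(\xi)}\big).$$

*Receiver 2* looks for the unique message that explains its output together with some common word and some partial word $\xi'_{\mathbf B}$ satisfying
$$\tilde j_{\mathbf B}(\xi')\le\tau:=|\mathbf C|+|\mathbf D|-na_n-m_2-\log n,$$
$$\tilde j_{\mathbf B}(\xi')-\tilde j_{\mathbf C}(\xi')\le\tau':=|\mathbf D|-m_2-\log n.$$

At most $2^\tau$ partial words pass the first test. A wrong message and a wrong common index produce a uniform output on $|\mathbf C|+|\mathbf D|$ bits. Since $M_2-1\le2^{m_2}$ and $N-1\le2^{na_n}$, these candidates contribute at most $1/n$ to the error.

With the correct common index, the output forces $\xi'_{\mathbf C}=\xi_{\mathbf C}$. At most $2^{\tau'}$ extensions pass the second test. Each matches a given wrong message with probability $2^{-|\mathbf D|}$. These candidates also contribute at most $1/n$.

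*Success probability.* Combining these bounds, the ensemble succeeds with probability at least
$$\Pr\Big[\sum_iT_i(a_n,h_i)\ge\rho(m)+(K+1)\log n\Big]-\frac4n .$$
By (3) and Lemma 1(b), this exceeds $1-\varepsilon$ for large $n$. Some deterministic code does as well.

Since $V$ is bounded on $\mathcal V$, we have $\mathcal C\subseteq\mathcal G_n(\varepsilon)+O(n^{-1/2})$. The remaining claims follow from Theorems 1 and 2. ∎

### C. Sum Rate

The sum capacity is
$$C_{\rm sum}=\max_{g\in[0,1]^q}\min\{\mathbb EA+u(g),\,v(g)\}=\min_{\omega\in[0,1]}\varphi(\omega),$$
where $\varphi(\omega)=(1-\omega)\mathbb EA+\psi(\omega)$. Let $\mathcal O$ be the set of maximizing $g$, and let $\Omega$ be the interval of minimizing $\omega$. Put $w(\omega)=(1-\omega,\omega,\omega,1-\omega)$. Call $t\in\mathbb R^4$ *admissible* for $(g,\Sigma)$ if $\Pr[W\ge t]\ge1-\varepsilon$ for $W\sim\mathcal N(0,V(g,\Sigma))$.

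**Theorem 4.** For every regular i.i.d. fading law and every $\varepsilon\in(0,1)$, the maximum of $\log M_1M_2$ over length-$n$ codes with error at most $\varepsilon$ is
$$nC_{\rm sum}+\sqrt n\,L(\varepsilon)+o(\sqrt n),$$
where
$$L(\varepsilon)=\sup\Big\{\min_{\omega\in\Omega}w(\omega)\cdot t:\ (g,\Sigma)\in\mathcal V,\ g\in\mathcal O,\ t\text{ admissible for }(g,\Sigma)\Big\}.\tag{18}$$

*Proof.* By Theorems 2 and 3, it suffices to maximize $R_1+R_2$ over $\mathcal G_n(\varepsilon)$. For given $(g,\Sigma)$ and admissible $t$, optimizing $a$ gives the sum rate
$$\sigma_n(g,t)=\min\Big\{\mathbb EA+u(g)+\frac{t_1+t_4}{\sqrt n},\ v(g)+\frac{t_2+t_3}{\sqrt n}\Big\}.$$

For the lower bound, fix a triple $(g,\Sigma,t)$ in (18). The minimax theorem and piecewise linearity of $\varphi$ give, for large $n$,
$$\max_{g'\in[0,1]^q}\sigma_n(g',t)=\min_\omega\Big[\varphi(\omega)+\frac{w(\omega)\cdot t}{\sqrt n}\Big]=C_{\rm sum}+\frac{\min_{\Omega}w(\omega)\cdot t}{\sqrt n}.$$
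Hoffman's bound [21] states that the distance to a nonempty polyhedron with a fixed coefficient matrix is at most a constant times the largest constraint violation. The point $g$ violates the inequalities defining the maximizers by $O(n^{-1/2})$. Hence there are maximizers $g_n\to g$. By Lemma 1, for each $\delta>0$ the vector $t-\delta$ is eventually admissible for some $(g_n,\Sigma_n)\in\mathcal V$. This costs $2\delta/\sqrt n$ and proves the lower bound.

For the upper bound, take triples $(g_n,\Sigma_n,t_n)$ within $1/n$ of optimal. Pass to any subsequence on which $(g_n,\Sigma_n)\to(g,\Sigma)$. Admissible vectors are uniformly bounded above, so the lower bound forces $g\in\mathcal O$. Moreover,
$$\sigma_n(g_n,t_n)\le C_{\rm sum}+n^{-1/2}\min_\Omega w(\omega)\cdot t_n .$$
By Lemma 1(b), $t_n-\delta$ is eventually admissible for $(g,\Sigma)$. The last minimum is then at most $L(\varepsilon)+2\delta$. ∎

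When there are no ties between levels and $\varepsilon<1/2$, the optimization over $\Sigma$ can be solved. Switching private bits on and off is then optimal.

**Theorem 5.** In Theorem 4, suppose $\varepsilon<1/2$. Suppose also that, for some $\omega\in\Omega$, at most one level satisfies $\omega\alpha_l+(1-\omega)\gamma_l=\beta_l$. Then (18) is unchanged by the restriction $\Sigma=\operatorname{diag}(g_l(1-g_l))$.

*Proof.* Every $g\in\mathcal O$ maximizes $\omega v+(1-\omega)u$, so it has at most one fractional coordinate. If $g_l\in\{0,1\}$, then $\iota_l$ is constant. Thus $\Sigma$ has at most one nonzero entry.

For $0<p\le1/2$, put $x=-\log p$ and $y=-\log(1-p)$. The function $px-(1-p)y$ is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative. Also $x-1\ge1-y\ge0$. Therefore $px(x-1)\ge(1-p)y(1-y)$.

Averaging over binary conditional laws gives $\mathbb E\iota_l^2\ge\mathbb E\iota_l$, that is, $\Sigma_{ll}\ge g_l(1-g_l)$. By (1), we may write $W=W'+W''$ with independent centred Gaussian terms, where $W'$ corresponds to the restricted $\Sigma$.

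First suppose $W'$ is nondegenerate, and let $\Phi$ be the standard normal distribution function. Ehrhard's inequality [22] says that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski averages of convex sets. Hence $\theta(t)=\Phi^{-1}(\Pr[W'\ge t])$ is concave. With $b$ a supergradient at $t$,
$$\Pr[W\ge t]\le\mathbb E\,\Phi\big(\theta(t)-b\cdot W''\big)=\Phi\Big(\theta(t)\big/\sqrt{1+\operatorname{Var}(b\cdot W'')}\Big).$$
If the left side is at least $1-\varepsilon>1/2$, then $\theta(t)>0$ and $\Pr[W'\ge t]\ge1-\varepsilon$.

For degenerate $W'$, add independent isotropic Gaussian noise of vanishing variance. Applying Lemma 1(b) before and after the comparison shows that $t-2\delta$ is admissible for $W'$, for every $\delta>0$. ∎

We now evaluate (18) for regular laws in strict versions of the regimes of [1]. For two functions $U,U'$ of the state, let $(W,W')$ be centred Gaussian with their covariance, and put
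$$\ell_\varepsilon(U,U')=\sup\{t+t':\Pr[W\ge t,\ W'\ge t']\ge1-\varepsilon\}.$$

*1) Ergodic very strong IFC.* If $\mathbb EC>\mathbb EA$, then $\Omega=\{0\}$ and every $g\in\mathcal O$ has $g\cdot(\beta-\gamma)=0$. Hence $L(\varepsilon)=\ell_\varepsilon(A,D)$.

*2) Strong IFC.* If $\alpha_l<\beta_l$ for all $l$ and $\mathbb EC<\mathbb EA$, then $\Omega=\{1\}$ and $\mathcal O=\{0\}$. Hence
$$L(\varepsilon)=\sqrt{\operatorname{Var}\max(B,D)}\;\Phi^{-1}(\varepsilon).$$

*3) Weak IFC.* If $\alpha_l>\beta_l$ for all $l$, then $\mathcal O=\{(1,\dots,1)\}$. The first two coordinates of $W$ coincide, as do the last two. Hence $L(\varepsilon)=\ell_\varepsilon(A,(D-B)^+)$.

For mixed channels, all four coordinates can contribute separately.

**Example 1 (Mixed).** Let $q=2$ and let $A$ be uniform on $\{0,2\}$. Independently, let $(B,D)$ equal $(2,1)$, $(1,0)$ and $(1,1)$ with probabilities $1/4$, $1/2$ and $1/4$. Then $\alpha=(\frac12,\frac12)$, $\beta=(1,\frac14)$ and $\gamma=(\frac34,0)$, so the law is regular.

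We find $C_{\rm sum}=11/8$, whereas the outer bound of [1] gives $3/2$. Also $\mathcal O=\{(0,\frac12)\}$ and $\Omega=\{\frac12\}$. For $\varepsilon<1/2$, Theorem 5 gives
$$L(\varepsilon)=\tfrac12\max\{t_1+t_2+t_3+t_4:\Pr[W\ge t]\ge1-\varepsilon\},\qquad \operatorname{Cov}W=\frac1{32}\begin{pmatrix}32&8&0&0\\8&4&0&0\\0&0&3&2\\0&0&2&7\end{pmatrix}.$$

**Example 2 (Tied levels).** Let $q=2$ and let all three states take values in $\{0,2\}$. Then only $\iota_1+\iota_2$ enters (1). A private symbol uniform on three words makes this sum equal to $\log3$, and the second term of (1) vanishes. Switching whole levels on and off with the same mean leaves the sum with variance at least $(\log3-1)(2-\log3)$. Thus the covariance comparison behind Theorem 5 fails when levels are tied, which is why (2) uses the full set $\mathcal V$.

## V. Concluding Remarks

For layered erasure one-sided IFCs with i.i.d. fading, the strong converse holds for every fading law. For regular laws, rate splitting with constant-composition private words is second-order optimal along the whole boundary, at every $\varepsilon\in(0,1)$.

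Regularity is used only in Steps 2 and 3 of the proof of Theorem 2. It excludes, for example, identically distributed nonconstant $A$ and $B$. For non-regular laws, the inner bound (2) and the $O(n^{-1/2})$ converse still hold, but the exact coefficient is not determined here. Fading with memory is also not covered.
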